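# The price of a slightly biased annotator in text classification with negative labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. train a multinomial Naive Bayes model on documents for which an annotator has crossed off $K$ of the $k$ classes. We determine the minimax squared error of the class centroids when the annotator's law is unknown but lies within an arbitrarily small fixed distance of the uniform one. Suppose there are $n_1\ge1$ exactly labeled documents per class and $n_2$ negatively labeled documents, each with $m$ words. There is an integer $r$ such that the error has order $1/\big(m(n_1+n_2^{1/r})\big)$ if $m\ge r$, and order $1/n_1$ for every $n_2$ if $m<r$. We find $r$ for all $k$ and $K$. For a truthful annotator and balanced classes, $r=k-K$. If the class proportions are also uncertain, $r$ increases by one in exactly three families of cases, one of which depends on the parity of $k$. If the annotator may occasionally cross off the true class, then $r=k$ whatever $K$ is.

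## 1 Introduction

A reader who cannot name the subject of a technical article can often name a few subjects that it does not have. Chen et al. [1] proposed collecting such negative labels, since they are cheap, and built Naive Bayes estimators that combine an exactly labeled set $S_1$ with a negatively labeled set $S_2$. The variance of their estimators is $O(1/(|S_1|+|S_2|))$, which suggests that the two kinds of documents have comparable value. The estimators are biased, however, and the authors ask whether better ones exist.

If the crossed-off classes are drawn exactly uniformly among the wrong ones and the classes are balanced, a linear system removes the bias. The squared error is then $O(1/|S_2|)$, even for documents of one word. But the annotators in [1] are anonymous, and avoiding the cost of calibrating them is part of the proposal. At best we know that their behavior is close to uniform.

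We show that this small uncertainty changes the rate of convergence. In the worst case, $n$ negatively labeled documents are worth about $n^{1/r}$ exactly labeled ones, and documents with fewer than $r$ words do not identify the centroids. Our lower bounds hold for every estimator, and we match them up to constants. For ten classes and one negative label, as in the Reuters experiment of [1], $r$ is $9$ for balanced classes and $10$ if the proportions are only approximately known.

Section 2 reviews earlier work. Section 3 sets up the model and reduces it to a question about moments, which Section 4 answers. Section 5 gives an example, and Section 6 lists further questions.

## 2 Related work

Let $y_i(x)$ and $z_i(x)$ indicate a positive and a negative label for class $i$. When each document of $S_2$ has $K$ negative labels, the first estimator of [1] is
$$
\hat\theta^{L_1}_{ij}\ \propto\ \sum_{x\in S_1}y_i(x)x_j+\frac1{k-K}\sum_{x\in S_2}(1-z_i(x))x_j .
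$$
The theorem on this estimator makes no assumption about which classes are crossed off, and states a squared error of $O(1/(|S_1|+|S_2|))$. Its proof bounds the variance. Our results show that for $K\le k-2$ no estimator has that squared error uniformly.

Negative labels are also called complementary labels. The unbiased risk estimators of [2,3] assume uniform labels. Methods for biased labels typically use a transition matrix that is known or estimated from clean examples [4,5]. For unknown mixing weights, Katz-Samuels, Blanchard and Scott [6] recover the class distributions under joint irreducibility. On a finite sample space this requires each class to have an outcome that no other class produces, so it fails for multinomials with positive entries. Henry, Kitamura and Salanié [7] describe the partial identification that remains for general components.

Without labels, a mixture of $k$ multinomials needs $2k-1$ words per document in the worst case [8,9,10], although generic mixtures need fewer [11]. The minimax rate for a $k$-component mixing distribution is $n^{-1/(4k-2)}$ in Wasserstein distance [12,13]. Applied to each candidate set separately, this theory uses $2(k-K)-1$ moments and does not say which centroid belongs to which class. We use the overlaps between candidate sets to recover the labels and roughly halve the number of moments. Our lower bounds must also match moments on all candidate sets at once, with nearly equal weights. We know of no earlier minimax result for this model.

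We borrow moment comparison by polynomial interpolation from Wu and Yang [13], and the analysis of colliding atoms along a sequence from Heinrich and Kahn [12]. Both papers derive lower bounds from matched moments.

## 3 Formulation

### 3.1 General setting

Class $i\in[k]$ has a centroid $\theta_i$, a probability vector on $v\ge2$ words. A document of class $i$ consists of $m$ independent words with law $\theta_i$. Fix $1\le K\le k-1$ and put $s=k-K$. There are two independent datasets.

1. $S_1$ contains $n_1$ independent, exactly labeled documents from each class.
2. $S_2$ contains $n_2$ i.i.d. documents. For each we see its *candidate set* $A$, consisting of the $s$ classes that were not crossed off. Given the class, the words are independent of $A$.

We describe the labeling of $S_2$ by the weights
$$
w_{iA}=s\binom ks\,P(\text{class}=i,\ \text{candidate set}=A).
$$
Balanced classes and uniform labels give $w^0_{iA}=\mathbf 1\{i\in A\}$. For $0<\epsilon\le1/2$ we consider three compact families of laws.

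- $\mathcal E$ (*error-prone*): all laws with $|w_{iA}-w^0_{iA}|\le\epsilon$ for all $i,A$.
- $\mathcal T$ (*truthful*): the laws in $\mathcal E$ with $w_{iA}=0$ for $i\notin A$.
- $\mathcal B$ (*truthful and balanced*): the laws in $\mathcal T$ giving every class probability $1/k$.

For such a family $\mathcal W$, the minimax risk in the loss of [1] is
$$
R(\mathcal W)=\inf_{\hat\theta}\ \sup_{\theta,\ w\in\mathcal W}\ \max_{i,j}E|\hat\theta_{ij}-\theta_{ij}|^2 .
$$

### 3.2 From documents to moments

For $a,b\in[0,1]^k$ and $w,w'\in\mathcal W$, put
$$
\delta=\max_i|a_i-b_i|,\qquad \eta_r=\max_A\max_{0\le t\le r}\Big|\sum_i\big(w_{iA}a_i^t-w'_{iA}b_i^t\big)\Big| .
$$
We say that $\mathcal W$ has *order* $r\ge1$ if both of the following hold.

- **(L)** Some choice of $a\ne b$ and $w,w'$ has $\eta_{r-1}=0$.
- **(U)** There is $c>0$ such that $\eta_r\ge c\,\delta^r$ for all choices.

**Theorem 1.** *Suppose $\mathcal W$ has order $r$, and let $n_1\ge1$. With constants depending only on $k$ and $\epsilon$:*

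1. *If $m\ge r$, then $R(\mathcal W)\asymp\dfrac1{m\,(n_1+n_2^{1/r})}$.*
2. *If $m<r$, then $R(\mathcal W)\asymp1/n_1$ for every $n_2$, and the law of $S_2$ does not identify the centroids.*

*For $n_1=0$ and $m\ge r$, the risk lies between $c/(mn_2^{1/r})$ and $C/(mn_2^{1/r})+Ce^{-cn_2}$, for all $n_2\ge1$.*

The proof is in the appendix.

## 4 Main Result

Call $(k,K)$ *exceptional* if
$$
s=2,\qquad\text{or}\qquad K=1\text{ and }k\ge5,\qquad\text{or}\qquad K=2\text{ and }k\ge6\text{ is even}.
$$

**Theorem 2.** *For each $k\ge2$ there is $\epsilon_0>0$ such that, for all $K$ and all $0<\epsilon\le\epsilon_0$:*

1. *$\mathcal B$ has order $k-K$.*
2. *$\mathcal T$ has order $k-K+1$ if $(k,K)$ is exceptional, and $k-K$ otherwise.*
3. *$\mathcal E$ has order $k$.*

We prove (L) in Section 4.1 and (U) in Sections 4.2–4.5. For an index set $B$, write $Q_B(x)=\prod_{p\in B}(x-b_p)$.

### 4.1 Annotators that cannot be told apart

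The equation $\eta_{r-1}=0$ is invariant under affine maps, so we may place the points anywhere on the line.

Given weights on $t$ distinct points, there are unique weights on any $t$ nearby points with the same moments of orders $0,\dots,t-1$, because Vandermonde matrices are invertible. We call these the *transported* weights. Their difference from the original weights tends to zero with the displacement, uniformly over bounded weights.

**The family $\mathcal E$, with $r=k$.** Take distinct $a_i$ and the positive weights $w=(1-\epsilon/2)w^0+\epsilon s/(2k)$. Move $a$ slightly to $b\neq a$, and transport the $k$ weights of each $A$.

**The families $\mathcal B\subset\mathcal T$, with $r=s$.** For $s=1$, take $w=w'=w^0$ and any $a\ne b$.

For $s\ge2$, fix distinct $a_2,\dots,a_k$ and take $a_1\neq a_2$ close to $a_2$. Start from $w^0$. For each $(s-1)$-set $B\subset\{3,\dots,k\}$, replace the weights of $B\cup\{1\}$ by those transported from $B\cup\{2\}$.

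Next restore each class probability to $1/k$ by changing its weight in one candidate set that contains both or neither of $1,2$. Such a set exists, except for class $3$ when $(k,s)=(3,2)$. In that case, first correct class $3$ by multiplying the weights of $\{1,3\}$ and $\{2,3\}$ by a common factor. All changes vanish as $a_1\to a_2$, so $w\in\mathcal B$ when $a_1$ is close enough.

Obtain $(b,w')$ by exchanging the names of classes $1$ and $2$. Then $\eta_{s-1}=0$.

**The family $\mathcal T$ in the exceptional cases, with $r=s+1$.** It suffices to find distinct $a_i$ and numbers $c_i$ such that, for every $A$,
$$
\Big|\sum_{i\in A}g_{iA}\Big|<\frac\epsilon4\sum_{i\in A}|g_{iA}|,\qquad\text{where } g_{iA}=\frac{c_i}{\prod_{j\notin A}(a_i-a_j)}.\tag{4.1}
$$
Indeed, set $b_i=a_i-\tau c_i/\prod_{j\ne i}(a_i-a_j)$. Then $Q_A(a_i)/\tau\to g_{iA}$ as $\tau\to0$, so for small $\tau$ the number
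$$
\lambda_A=\sum_{i\in A}Q_A(a_i)\Big/\sum_{i\in A}|Q_A(a_i)|
$$
satisfies $|\lambda_A|<\epsilon/4$. On $A$, choose $w_{iA}$ proportional to $1-\lambda_A\operatorname{sgn}Q_A(a_i)$, with sum $s$. Then $|w_{iA}-1|\le2\epsilon/3$ and $\sum_{i\in A}w_{iA}Q_A(a_i)=0$. Transport these weights to $b$. The moments below order $s$ agree. The moments of order $s$ agree too, since both measures annihilate the monic polynomial $Q_A$.

We now arrange (4.1) in each exceptional case.

*Case $s=2$.* Take $c_i=\prod_{j\neq i}(a_i-a_j)$. For $A=\{i,l\}$ the two terms are $a_i-a_l$ and $a_l-a_i$.

*Case $K=1$.* If $k$ is odd, the skew-symmetric matrix with off-diagonal entries $1/(a_i-a_j)$ has a kernel vector $c\neq0$. This vector has at least two nonzero entries, so (4.1) holds. If $k\ge6$ is even, place two such configurations, of sizes $3$ and $k-3$, far apart. The terms involving both configurations tend to zero.

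*Case $K=2$, $k$ even.* Index the classes by $(p,\sigma)\in[k/2]\times\{\pm1\}$. Put $a_{p,\sigma}=p+\sigma h$ and $c_{p,\sigma}=\sigma$, and let $h\to0$. If $(q,1)$ and $(q,-1)$ are crossed off, the terms tend to $\sigma/(p-q)^2$, which cancel in pairs. If $(q,\sigma)$ and $(q',\sigma')$ are crossed off with $q\ne q'$, the terms of $(q,-\sigma)$ and $(q',-\sigma')$ are asymptotic to $\pm1/(2h(q-q'))$ with opposite signs, and the other terms are bounded. So (4.1) holds for small $h$.

This proves (L) in every case, for every $\epsilon>0$.

### 4.2 Moment comparison by interpolation

If (U) fails for arbitrarily small $\epsilon$, there is a sequence of quadruples $(a,b,w,w')$ with
$$
w,w'\to w^0,\qquad \eta:=\eta_r=o(\delta^r).\tag{4.2}
$$
We will contradict (4.2). By continuity we may take the $2k$ points distinct. We pass to subsequences without comment, so that the finitely many ratios considered converge in $[-\infty,\infty]$ and all maxima occur at fixed indices. In the rest of Section 4, asymptotic notation refers to this sequence. Put $u_i=a_i-b_i$ and $\delta_i=|u_i|$, and fix $i_0$ with $\delta_{i_0}=\delta$.

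We use the following *rank fact*: if a vector of length $n$ sums to zero on every $t$-subset of its coordinates, where $1\le t<n$, then it is zero. In particular, the matrix $W=(w_{iA})$, with rows indexed by $A$, eventually has a bounded left inverse.

Let $f$ be a polynomial of degree at most $r$, with coefficients $O(\delta^{-r})$ and with $|f(b_p)|\le1$ for all $p$. Then
$$
W\big(f(a)-f(b)\big)=(W'-W)f(b)+O(\eta\delta^{-r})=o(1),
$$
and therefore
$$
f(a_{i_0})-f(b_{i_0})\to0.\tag{4.3}
$$

The function $\phi(x)=\sin^2\big(\pi(x-b_{i_0})/(2\delta)\big)$ equals $0$ at $b_{i_0}$ and $1$ at $a_{i_0}$. Its divided differences of order $t$ are $O(\delta^{-t})$. Let $f_0$ interpolate $\phi$ at $b_1,\dots,b_k$, and let $f_1$ also interpolate it at $a_{i_0}$. By Newton's formula, $f_0$ has degree below $k$ and coefficients $O(\delta^{1-k})$, and
$$
f_1=f_0+\lambda Q_{[k]},\qquad \lambda=O(\delta^{1-k}/D_0),\tag{4.4}
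$$
where $D_0\ge\delta$ is the diameter of the $k+1$ nodes.

For $r=k$, the polynomial $f_1$ contradicts (4.3). This proves (U) for $\mathcal E$. For $\mathcal T$, apply the same argument to $s+1$ classes including $i_0$ and to the candidate sets inside them. This proves (U) with $r=s+1$.

### 4.3 The structure of degenerate sequences

From now on $w,w'\in\mathcal T$ and $r=s$. For a polynomial $f$ of degree at most $s$ with bounded coefficients, (4.2) gives
$$
\sum_{q\in A}\big(f(a_q)-f(b_q)\big)=O(\eta)+o\Big(\sum_{q\in A}|f(a_q)|+|f(b_q)|\Big).\tag{4.5}
$$

Fix an index set $V\ni i_0$ with $|V|>s$. Put $d_{ij}=\operatorname{diam}\{a_i,b_i,a_j,b_j\}$ and $D=\max_{i,j\in V}d_{ij}$. These distances satisfy the triangle inequality, and $d_{ij}\ge\delta_i$. Taking $f=x-a_{i_0}$ in (4.5) and using the rank fact gives
$$
\delta=o(D).\tag{4.6}
$$

Call $z\in V$ an *outlier* if the points of the other indices have diameter $D'=o(D)$. Let $s\ge3$. There is at most one outlier, and for every $A\subset V$ containing it,
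$$
\delta_zD^{s-1}\lesssim\eta+\max_{q\in A\setminus z}\ \delta_q\prod_{p\in A\setminus q}d_{qp}\ \le\ \eta+\delta D'^{\,s-2}D.\tag{4.7}
$$
To see this, note that one of $a_z,b_z$ is at distance $\asymp D$ from all points of the other indices. By symmetry, say it is $a_z$. Then $|Q_A(a_z)|\asymp\delta_zD^{s-1}$, and (4.5) with $f=Q_A$ gives (4.7). It follows that $\delta_z=o(\delta)$, so $i_0\ne z$ and $\delta\le D'$.

Call distinct $i,i'$ *twins in $V$* if
$$
d_{ii'}d_{jl}=o(d_{ij}d_{i'l})\quad\text{for all distinct }j,l\in V\setminus\{i,i'\}.
$$
This relation is symmetric and persists in subsets containing $i,i'$. When $|V|\ge4$, an index has at most one twin: if $j$ were a second twin of $i$, the two products displayed would each be negligible compared with the other.

**Lemma 3.** *If $|V|=s+2\ge5$, then $V$ is partitioned into pairs of twins, and all $u_i$ with $i\in V$ have the same sign.*

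*Proof.* **Step 1: two identities.** Write $Q=Q_V$. For $q$ not an outlier, put
$$
\rho_q=\min_{p\ne q}d_{qp},\qquad h_q=\frac{\delta_q}{\rho_q}\prod_{p\ne q}d_{qp},
$$
and let $H=\max h_q$. Since $H\ge h_{i_0}\ge\delta^sD/2$, we have $\eta=o(H/D)$. For such $q$ and distinct $j,l\neq q$,
$$
d_{jl}\,\delta_q\prod_{p\ne q,j,l}d_{qp}\le h_q\Big(\frac{\rho_q}{d_{qj}}+\frac{\rho_q}{d_{ql}}\Big)\le2h_q.\tag{4.8}
$$
If there is an outlier, apply (4.7) with $A=V\setminus\{j,l\}$, where $j,l\neq z$ and $d_{jl}=D'$. With (4.8), this gives
$$
\delta_zD^{s-1}D'=O(H).\tag{4.9}
$$
Hence, for all distinct $q,j,l$, the following limit is finite:
$$
T_q(j,l)=\lim\frac{(b_j-b_l)\,Q_{V\setminus\{j,l\}}(a_q)}H=\lim\frac{Q(a_q)}H\Big(\frac1{a_q-b_j}-\frac1{a_q-b_l}\Big).
$$
Equation (4.5) with $A=V\setminus\{j,l\}$ and $f=Q_A$ gives
$$
\sum_{q\ne j,l}T_q(j,l)=0.\tag{4.10}
$$
Add these equations for $(j,l)$, $(l,p)$ and $(p,j)$. The terms with $q\notin\{j,l,p\}$ telescope, leaving
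$$
T_p(j,l)+T_j(l,p)+T_l(p,j)=0.\tag{4.11}
$$

**Step 2: dominant indices have twins.** Call a non-outlier $i$ *dominant* if $h_i\asymp H$. We claim that a dominant $i$ has a twin $i'$, and that
$$
T_i(j,l)\ne0\iff i'\in\{j,l\},\qquad\delta_i+\delta_l=o(d_{il})\ \text{ for }l\ne i,i'.\tag{4.12}
$$

First,
$$
\delta_i=o(d_{ip})\quad\Longrightarrow\quad\delta_p=o(d_{ip}).\tag{4.13}
$$
For an outlier $p$ this follows from (4.6). For any other $p$, suppose $\delta_p\gtrsim d_{ip}$. Then $d_{iq}\le d_{ip}+d_{pq}\lesssim d_{pq}$ for all $q\ne i,p$. Since $h_i/\delta_i$ is the product of the $s$ largest distances from $i$, we get $h_p/h_i\gtrsim\delta_p/\delta_i\to\infty$, contradicting dominance.

Put
$$
\rho=\rho_i,\qquad U=\{i\}\cup\{p:d_{ip}=O(\rho)\},\qquad\nu=|U|\ge2,\qquad G=Q_{V\setminus U}.
$$
The set $U$ contains no outlier. By (4.13), $|a_i-b_p|\sim d_{ip}$ for $p\notin U$. So $G\sim G(a_i)$ at all points of $U$, and
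$$
H\asymp\delta_i\rho^{\nu-2}|G(a_i)|.\tag{4.14}
$$

Suppose $U=\{i,i'\}$. For $j,l\notin U$, the ratio in the definition of twins is $O(\rho/d_{ij}+\rho/d_{il})=o(1)$, and $T_i(j,l)=0$ by (4.8). Also $|T_i(i',l)|=\lim\delta_i|G(a_i)|/H>0$. Together with (4.13), this proves the claim when $\nu=2$.

Now let $\nu\ge3$. We first show that $\delta_i=o(\rho)$. Otherwise $M:=\rho|G(a_i)|\asymp H/\rho^{\nu-2}$, and $\eta=o(M)$. The polynomial $f=(x-a_i)G(x)$ has degree at most $s$ and vanishes at $b_p$ for $p\notin U$. We check that $f(a_p)=o(M)$ for these $p$.

- For a non-outlier, $|f(a_p)|\lesssim h_p/d_{ip}^{\nu-2}=o(M)$.
- For an outlier, (4.9) gives $|f(a_z)|/M\lesssim(\rho/D)^{\nu-3}\rho/D'$. If $U\ne V\setminus z$, then $\rho=o(D')$. If $U=V\setminus z$, then $\nu\ge4$ and $\rho\le D'=o(D)$. In both cases the bound tends to zero.

For $q\in U$ we have $f(a_q)-f(b_q)=G(a_i)(u_q+o(\rho))$. Thus (4.5) gives $\sum_{q\in U\setminus\{j,l\}}u_q=o(\rho)$ for all distinct $j,l\in U$. The rank fact yields $\delta_i=o(\rho)$, a contradiction.

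So $\delta_i=o(\rho)$, and (4.13) applies to every $p\ne i$. Define
$$
(x_q,\gamma_q)=\begin{cases}\Big(\lim\dfrac{a_q-a_i}\rho,\ \lim\dfrac{Q(a_q)}{\rho H}\Big),&q\in U,\\[3mm] \Big(\infty,\ \lim\dfrac{\rho\,Q(a_q)}{d_{iq}^2H}\Big),&q\notin U.\end{cases}
$$
Call $q$ *single* if no other index has the value $x_q$. The index $i$ is single, and $\gamma_i\ne0$ because $|Q(a_i)|\sim h_i\rho$.

For non-outliers, $|Q(a_q)|\le H\rho_q$. For an outlier, $|Q(a_z)|\lesssim HD^2/D'$ by (4.9). These bounds show that every $\gamma_q$ is finite, and that $\gamma_q=0$ unless $q$ is single.

For three indices with distinct $x$-values, (4.11) becomes
$$
\gamma_p(x_j-x_l)^2+\gamma_j(x_l-x_p)^2+\gamma_l(x_p-x_j)^2=0
$$
if all three values are finite, and $\gamma_p(x_j-x_l)^2+\gamma_j+\gamma_l=0$ if $x_p=\infty$. In either case, *the three $\gamma$'s all vanish or include both strict signs.*

Suppose all indices were single. Since $|V|\ge5$, three of the $\gamma$'s are all nonnegative or all nonpositive, so they vanish. Two of them together with $i$ then force $\gamma_i=0$, which is false. Hence some $p$ is not single, and $\gamma_p=0$.

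Every $q\neq i$ with $x_q\ne x_p$ now satisfies $\gamma_q\gamma_i<0$, and so is single. Two such indices would have $\gamma$'s of the same sign, which is impossible in a triple with $p$. At least one exists, since otherwise $i$ would be an outlier. Call it $i'$.

All remaining indices share the value $x_p$, which is finite because $\nu\ge3$. For two of them, $j$ and $l$, we have $d_{jl}=o(\rho)$, $d_{ij}\asymp\rho$ and $d_{i'l}\asymp d_{ii'}$. So $i,i'$ are twins and $T_i(j,l)=0$. Finally, $T_i(i',l)=\gamma_i(1/x_p-1/x_{i'})\ne0$. This proves (4.12).

**Step 3: every index has a twin.** We first show that $T_q(j,l)=0$ unless $q$ is the twin of $j$ or $l$. For dominant $q$ this is (4.12), and for other non-outliers $T_q=0$ by (4.8).

Suppose $T_z(j,l)\ne0$ for the outlier $z$. By (4.9), $d_{jl}\asymp D'$. By (4.11), after exchanging $j,l$ if necessary, $T_j(l,z)\ne0$. So $j$ is dominant, with twin $l$ or $z$. If the twin were $l$, then $d_{jl}d_{zp}=o(d_{jz}d_{lp})$ for any fourth index $p$, giving $d_{jl}=o(D')$. So the twin is $z$.

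Now fix a dominant $i$, and let $l\notin\{i,i'\}$. Equation (4.10) for $(i',l)$ contains the nonzero term $T_i(i',l)$. Hence $l$ has a twin $l'$, and $T_{l'}(i',l)=-T_i(i',l)\neq0$. Thus $V$ is partitioned into twins, and every index outside $\{i,i'\}$ is dominant or the outlier. Repeating the argument from a dominant index outside $\{i,i'\}$ shows the same for $i'$. By (4.12), $\delta_p+\delta_q=o(d_{pq})$ whenever $p\neq q$ are not twins.

**Step 4: signs.** Let $i$ be dominant, $l\notin\{i,i'\}$, and $A=V\setminus\{i',l'\}$. Step 3 gives
$$
\frac{Q_A(a_i)}{Q_A(a_l)}=\frac{u_i}{u_l}\cdot\frac{a_i-b_l}{a_l-b_i}\prod_{p\in A\setminus\{i,l\}}\sigma_p\longrightarrow-1,\qquad\sigma_p=\frac{a_i-b_p}{a_l-b_p}.
$$
The second factor tends to $-1$. The product runs over whole pairs of twins, and for each pair
$$
\Big|\frac{\sigma_p}{\sigma_{p'}}-1\Big|=\frac{|a_i-a_l|\,|b_p-b_{p'}|}{|a_l-b_p|\,|a_i-b_{p'}|}\longrightarrow0 .
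$$
So the product is positive, and $u_l$ has the sign of $u_i$. A second dominant index handles $i'$. ∎

### 4.4 Truthful annotators

We contradict (4.2), with $r=s$, in every case that is not exceptional.

**Case $s=1$.** Equation (4.5) with $A=\{i_0\}$ and $f=x-b_{i_0}$ gives $\delta=O(\eta)$.

**Case $s\ge5$ odd, $K\ge2$.** A set of $s+2$ indices cannot be partitioned into pairs, contrary to Lemma 3.

**Case $s\ge4$ even, $K\ge3$.** Take $V\ni i_0$ of size $s+3$. By Lemma 3, $V\setminus p$ is partitioned into twins for every $p\ne i_0$. Fix such a $p$. For $q\ne p,i_0$, let $q'$ be the twin of $q$ in $V\setminus p$.

In $V\setminus\{p,q\}$, the only index without a twin is $q'$. By symmetry, that index is also the twin of $p$ in $V\setminus q$. Now choose $q_1,q_2\ne i_0$ from different pairs of $V\setminus p$. Then $p$ has two twins, $q_1'$ and $q_2'$, in $V\setminus\{q_1,q_2\}$, which is impossible.

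**Case $s=3$.** Relabel so that $V=\{1,2,3,4\}$ contains $i_0$. Let $\beta_i=\lim u_i/\delta$, so that $\beta\ne0$.

Suppose there is no outlier, and put $x_i=\lim(a_i-a_1)/D$. By (4.6), no three $x_i$ coincide. Dividing (4.5), with $f=Q_A$, by $\delta D^2$ gives
$$
\sum_{i\in A}\beta_i\prod_{p\in A\setminus i}(x_i-x_p)=0\quad\text{for all four triples }A.\tag{4.15}
$$
Write $x_{ij}=x_i-x_j$, and put $X=x_{12}x_{34}$, $Y=x_{13}x_{24}$ and $Z=x_{14}x_{23}$, so that $Y=X+Z$. For distinct $x_i$, the matrix of (4.15) is the skew-symmetric matrix $(1/x_{ij})$ with column $i$ multiplied by $\prod_{p\ne i}x_{ip}$. By the Pfaffian formula, its determinant is
$$
(XYZ)^2\Big(\frac1X-\frac1Y+\frac1Z\Big)^2=\frac14(X^2+Y^2+Z^2)^2 .
$$
The right side gives the determinant for all $x$, by continuity. It vanishes only if three $x_i$ coincide. So $\beta=0$, a contradiction.

Suppose instead that $4$ is an outlier. Then $\eta=o(\delta D'^2)$, and (4.7) gives $\delta_4=O(\delta D'/D)$. Apply (4.5) to $A=\{j,l,4\}$ and $f=(x-a_1)(x-b_4)$. This gives $u_j+u_l=o(D')$ for all pairs in $\{1,2,3\}$, so $\delta=o(D')$.

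Put $x_i=\lim(a_i-a_1)/D'$ for $i\le3$. These values are not all equal. Apply (4.5) to the same sets with $f=Q_A$, and divide by $\delta D'(a_1-b_4)$. The term of index $4$ has a finite limit independent of $j,l$, so
$$
(\beta_j-\beta_l)(x_j-x_l)=\kappa\quad\text{for all three pairs}.
$$
If $\kappa\ne0$, then $\beta$ is strictly monotone in $x$, and the outermost pair has a larger product in absolute value than the others. So $\kappa=0$, and $\beta_1=\beta_2=\beta_3\ne0$. Finally, $A=\{1,2,3\}$ and $f=Q_A$, after division by $\delta D'^2$, give $\frac12\beta_1\sum_{j<l\le3}(x_j-x_l)^2=0$, a contradiction.

### 4.5 Balanced classes

It remains to prove (U) for $\mathcal B$, with $r=s$, in the exceptional cases. Take $V=[k]$. Summing over $A$ and using balance gives
$$
\sum_i(a_i^t-b_i^t)=O(\eta),\qquad1\le t\le s.\tag{4.16}
$$
In particular, $\sum_iu_i=o(\delta)$.

**Case $K=2$, $k\ge6$.** By Lemma 3 the $u_i$ have one sign, so $|\sum_iu_i|\ge\delta$, a contradiction.

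**Case $s=2$.** If $d_{ij}\asymp D$, then (4.5) with $f=Q_{\{i,j\}}$, together with (4.6), gives $(u_i-u_j)(a_i-a_j)=o(\delta D)$. Thus $u_i-u_j=o(\delta)$. These pairs form a complete multipartite graph with at least two parts, which is connected. So $|\sum_iu_i|\sim k\delta$, a contradiction.

**Case $K=1$.** By symmetry, let the largest of the $2k$ points be $b_j$. Put $P=\prod_p(x-a_p)$ and $Q=Q_{[k]}$. By (4.16) and Newton's identities, the nonconstant coefficients of $Q-P$ are $O(\eta)$. With $\kappa=(Q-P)(b_j)$, it follows that
$$
Q(a_p)=\kappa+O\big(\eta\,(b_j-a_p)\big)\quad\text{for all }p.
$$
For $A=[k]\setminus j$ we have $\sum_{p\in A}w_{pA}Q_A(a_p)=O(\eta)$, and therefore
$$
\kappa\sum_{p\in A}\frac{w_{pA}}{b_j-a_p}=O(\eta).
$$
Each summand is at least $1/(2D)$, so $\kappa=O(\eta D)$ and $Q(a_{i_0})=O(\eta D)$.

In (4.4) we have $D_0\sim D$, by (4.6). Hence $f_0(a_{i_0})=1-\lambda Q(a_{i_0})\to1$, while $f_0(b_{i_0})=0$. As $f_0$ has degree at most $k-1=s$, this contradicts (4.3) and completes the proof of Theorem 2. ∎

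Part 3 bears on the self-correction discussed in [1]. Rare incorrect labels can be corrected without knowing their frequency. In the worst case, though, allowing them removes the whole improvement in the exponent that comes from crossing off more classes.

## 5 Example

For $k=10$, the orders are as follows.

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\mathcal B$ | 9 | 8 | 7 | 6 | 5 | 4 | 3 | 2 | 1 |
| $\mathcal T$ | 10 | 9 | 7 | 6 | 5 | 4 | 3 | 3 | 1 |
| $\mathcal E$ | 10 | 10 | 10 | 10 | 10 | 10 | 10 | 10 | 10 |

The smallest exceptional case, $k=3$ and $K=1$, can be checked by hand. Use two words, and give the first one the class probabilities
$$
\big(\tfrac14\mp\tau,\ \tfrac12\mp\tau,\ \tfrac34\mp\tau\big).
$$
Make the three candidate sets equally likely. In a set whose two probabilities differ by $g$, give the larger one the conditional weight $\frac12\pm\tau/g$.

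For both choices of sign, the mixing distribution of each set has the same mean, and its variance is $g^2/4-\tau^2$. Both laws lie in $\mathcal T$ with $\epsilon=8\tau$. No number of negatively labeled two-word documents can distinguish them.

## 6 Conclusion

We have determined how far the estimators of [1] can be improved when the annotator is only known to be nearly uniform. The rates are sharp in $n_1$, $n_2$ and $m$, and do not depend on the vocabulary size. Three questions remain.

1. Our constants depend on $k$ and $\epsilon$. How does the risk return to the parametric rate when $\epsilon$ decreases with $n_2$?
2. Some restriction on the bias is necessary. If $k\ge2K+2$, split the classes into two groups of more than $K$ classes, each with a common centroid. An annotator who gives each group half the weight of every candidate set hides the split completely. What happens between this extreme and small bias?
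3. Our hard instances have collinear centroids that approach each other. What is the optimal rate as a function of their geometry, and can an efficient estimator adapt to it?

## Appendix: Proof of Theorem 1

**Lower bound.** Take $a,b,w,w'$ from (L). For $0<h\le1/2$, give the first word probability $(1+ha_i)/2$ in class $i$, and put the remaining mass on the second word. Define a second model in the same way from $b$ and $w'$. The zeroth moments agree, so the candidate set has the same law in both models.

Fix $A$ and $i\in A$, and put $p_0=(1+hb_i)/2$ and $\sigma^2=p_0(1-p_0)\ge3/16$. Given $A$, the second model's document law is at least $P_0/(3k)$, where $P_0=\mathrm{Bernoulli}(p_0)^{\otimes m}$. The density of $\mathrm{Bernoulli}(p)^{\otimes m}$ with respect to $P_0$ is
$$
\prod_{t=1}^m\Big(1+\frac{p-p_0}\sigma\,\zeta_t\Big),
$$
where the $\zeta_t$ are the standardized word indicators. Their products over subsets of $[m]$ are orthonormal under $P_0$, and $|p-p_0|/\sigma\le2h$ for every $p$ in either model. The moments below order $r$ agree. So for $mh^2\le1$, the two conditional laws satisfy
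$$
\chi^2\le12k\sum_{t=r}^m\binom mt(4h^2)^t\le C(mh^2)^r\,\mathbf 1\{m\ge r\}.
$$
In particular, they coincide when $m<r$.

Each exactly labeled document contributes at most $4mh^2$ to the Kullback–Leibler divergence. Take
$$
mh^2=\frac c{1+n_1+n_2^{1/r}\mathbf 1\{m\ge r\}}
$$
with $c$ small. The total divergence is then at most $1/2$. Le Cam's two-point bound [14, Chapter 2] shows that the risk is at least a constant times the squared separation $(h\delta/2)^2$. This gives all the lower bounds.

**Upper bound.** Ordinary Naive Bayes on $S_1$ has risk at most $1/(4mn_1)$. It remains to use $S_2$ when $m\ge r$ and $n_2\ge1$. We treat each word $j$ separately, and write $a_i=\theta_{ij}$.

Put $L=\lfloor m/r\rfloor$ and $\Phi_y(x)=P(\mathrm{Bin}(L,x)\ge y)$ for $y=0,\dots,L$. We claim that
$$
\max_y|\Phi_y(x)-\Phi_y(x')|\ge\tfrac3{20}\min\{1,\sqrt L\,|x-x'|\}.\tag{A.1}
$$
By monotonicity we may assume $x<x'\le x+L^{-1/2}$. We have $\Phi_y'(p)=L\,P(\mathrm{Bin}(L-1,p)=y-1)$. For $p\in[x,x']$, Chebyshev's inequality puts at least $3/4$ of this binomial law on the integers within $2\sqrt L$ of $(L-1)x$. There are at most $5\sqrt L$ such integers. Summing over them and integrating in $p$ proves (A.1).

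From each document of $S_2$, take $r$ disjoint blocks of $L$ words. For $0\le t\le r$, let $\hat F(A,t,y)$ be the fraction of documents that have candidate set $A$ and contain word $j$ at least $y$ times in each of the first $t$ blocks. Its mean is
$$
F_{a,w}(A,t,y)=\frac1{s\binom ks}\sum_iw_{iA}\Phi_y(a_i)^t .
$$
For fixed $A$ and $t$, $\hat F$ is an empirical survival function in $y$. By the Dvoretzky–Kiefer–Wolfowitz inequality [15] and a union bound, $\xi=\|\hat F-F_{a,w}\|_\infty$ satisfies
$$
P(\xi>x)\le2(r+1)\binom ks e^{-2n_2x^2}.
$$

Choose $(\hat a,\hat w)\in[0,1]^k\times\mathcal W$ to minimize $\|\hat F-F_{\hat a,\hat w}\|_\infty$. Then $\|F_{\hat a,\hat w}-F_{a,w}\|_\infty\le2\xi$. For each $y$, apply (U) to the vectors $(\Phi_y(a_i))_i$ and $(\Phi_y(\hat a_i))_i$. With (A.1), this gives
$$
\min\{1,\sqrt L\,\|\hat a-a\|_\infty\}\le C\xi^{1/r}.
$$
Thus $\|\hat a-a\|_\infty^2\le C\xi^{2/r}/m$ outside an event of probability at most $Ce^{-cn_2}$. Since $E\xi^{2/r}\le Cn_2^{-1/r}$, this proves the bound for $n_1=0$.

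If $n_1\ge1$, let $\tilde a_i$ be the Naive Bayes estimate. Project $\hat a_i$ onto $[\tilde a_i-\Delta,\tilde a_i+\Delta]$, where $\Delta^2=n_2/m$. When $|\tilde a_i-a_i|\le\Delta$, the projection does not increase the error and caps it at $2\Delta$. Otherwise the error is at most $2|\tilde a_i-a_i|$. The risk is therefore at most
$$
\frac C{mn_2^{1/r}}+C\Delta^2e^{-cn_2}+\frac{4E|\tilde a_i-a_i|^4}{\Delta^2}\le\frac{C'}{mn_2^{1/r}},
$$
because $E|\tilde a_i-a_i|^4\le C/m^2$. Use this estimator when $n_2^{1/r}\ge n_1$, and Naive Bayes otherwise. ∎
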